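\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\A}{\mathsf{A}}
\newcommand{\DF}{\mathsf{D}^{F}}
\newcommand{\DU}{\mathsf{D}^{?}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\Conc}{\mathsf{Conc}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\pr}{\trianglelefteq}

\begin{document}
\sloppy

\title{The Expressivity of Structured Argumentation Frameworks with Uncertain Total Priorities under Elitist Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sets of defeat relations arise from uncertain priorities in finite ASPIC$^+$ theories, when the unknown priority relation is a single total preorder that is lifted to arguments by the elitist last-link or weakest-link principle. Up to auxiliary arguments that defeat nothing, they are exactly the sets of completions of \emph{stratified} frameworks with dependencies, a class that we define in purely abstract terms. In the same sense, uncertain priorities are strictly more expressive than uncertain, unconstrained preferences among arguments, and last link is strictly more expressive than weakest link. For both principles, deciding whether an abstract framework with dependencies has such an instantiation is $\Sigma_2^p$-complete.
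\end{abstract}

%==================
\section{Introduction}
%==================

\paragraph{Context} An agent may know all the arguments of her opponent and still not know which of them defeat which, because she does not know how the opponent ranks the rules and premises behind them. Abstract argumentation represents such a state by a set of possible defeat relations, called completions. Defeat-incomplete frameworks (def-IAFs) let the uncertain defeats vary independently, and frameworks with dependencies (dep-IAFs) \cite{fazzinga} constrain them by arbitrary clauses. Uncertain preferences were proposed in \cite{baumeister} as one source of this kind of uncertainty. Abstract models can, however, admit situations that no structured theory produces \cite{prakken}. One therefore wants to know which abstract models uncertain preferences account for.

\paragraph{Motivation and previous work} For uncertain rules and premises, the corresponding question is studied by Proietti and Yuste-Ginel \cite{proietti}. For preferences, our starting point is Yuste-Ginel's study \cite{yuste} of preference-incomplete ASPIC$^+$ frameworks (pref-ISAFs). It proves several separations and conjectures that disjunctive and implicative dependencies give an upper threshold. In a pref-ISAF, the preference relation is an arbitrary relation among arguments, so that each pair of arguments is settled separately. In applications, preferences are transitive and are lifted from priorities among rules and premises. The expressivity of uncertainty at that level is the second open problem of \cite{yuste}, and it is our subject.

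The closest other work concerns value-based argumentation. Airiau et al.\ \cite{airiau} and Sadowski and Chudziak \cite{sadowski} ask whether each graph in a given list is induced by some ordering of a common set of values. There, arguments have no structure, and other orderings may induce graphs outside the list. Here, the possible priorities must generate the given graphs \emph{and no others}.

\paragraph{Focus and methodology} We work with finite theories in which the unknown priority relation is one total preorder, and with the elitist versions of last link and weakest link \cite{modgil}. A set of completions is \emph{instantiable} if such a theory generates it, possibly with the help of auxiliary arguments that defeat nothing. We prove the following.
\begin{itemize}
\item A set of completions is instantiable iff it is that of a \emph{stratified} dep-IAF (Theorem~\ref{thm:main}). Roughly, this means that every completion can be built by a blockwise form of the pure literal rule. The condition can be tested on any description of the set by prime dependencies.
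\item Uncertain priorities instantiate every def-IAF and every pref-ISAF, and more. Last link instantiates strictly more than weakest link, and neither reaches all dep-IAFs. If uncertain ties are excluded, both instantiate every non-empty set of completions (Section~\ref{sec:map}).
\item Deciding whether a dep-IAF is instantiable is $\Sigma_2^p$-complete (Theorem~\ref{thm:complexity}).
\end{itemize}

Our main tool is that the possible priorities are closed under pointwise minima. This closure property, and the idea of solving order constraints from the lowest level upwards, are known from temporal constraint satisfaction \cite{bodirskykara,bcw} and scheduling \cite{moehring}. Those works deal with the orders themselves. We characterise the Boolean patterns that they induce.

%==================
\section{Background}
%==================

\subsection{Abstract frameworks with dependencies}

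An \textbf{abstract argumentation framework} \cite{dung} consists of a finite set $\A$ of arguments and a defeat relation $D\subseteq\A\times\A$. The \emph{source} of $\ang{a,b}$ is $a$ and its \emph{target} is $b$. When $\A$ is clear, we identify the framework with $D$, and call a pair \emph{present} or \emph{absent} according to whether it is in $D$. A \textbf{family} on $\A$ is a non-empty set of defeat relations on $\A$.

\begin{definition}[\cite{fazzinga}]
A \textbf{dep-IAF} is a tuple $\ang{\A,\DF,\DU,\Delta}$, where $\DF,\DU\subseteq\A\times\A$ are disjoint and $\Delta$ is a set of \textbf{dependencies} $P\to Q$. The \emph{antecedent} $P$ and the \emph{consequent} $Q$ are disjoint subsets of $\DU$, not both empty, and their elements are the \emph{members} of the dependency. A member $z$ \textbf{verifies} $P\to Q$ in $D$ iff $z\in P\setminus D$ or $z\in Q\cap D$. The relation $D$ \emph{satisfies} a dependency iff some member verifies it. A \textbf{completion} is a relation $D$ with $\DF\subseteq D\subseteq\DF\cup\DU$ that satisfies all of $\Delta$.
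\end{definition}

This notation covers $\mathsf{IMPLY}^\vee(P,Q)$, as well as $\mathsf{OR}(Q)$, which is $\varnothing\to Q$, and $\mathsf{NAND}(P)$, which is $P\to\varnothing$. A \textbf{def-IAF} has $\Delta=\varnothing$. A \textbf{dis-imp-IAF} \cite{yuste} only has dependencies of the forms $\mathsf{OR}(\{\ang{a,b},\ang{b,a}\})$ and $\{e\}\to\{f\}$. Since dependencies are arbitrary clauses, every family is the set of completions of a dep-IAF \cite{fazzinga}.

\begin{definition}
A dependency is \textbf{prime} for a family $T$ iff every $D\in T$ satisfies it and each of its members $z$ has a \emph{witness}, that is, some $D\in T$ in which $z$ is the only verifier. A dep-IAF is \textbf{reduced} iff its set $T$ of completions is non-empty, $\DF=\bigcap T$, $\DU=\bigcup T\setminus\bigcap T$, and all its dependencies are prime for $T$.
\end{definition}

\begin{fact}\label{fact:reduced}
For every dep-IAF that has a completion, there is a reduced one with the same completions and at most as many dependencies.
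\end{fact}

\begin{proof}
Delete members from each dependency as long as it remains satisfied throughout $T$. The results are prime. Reset $\DF$ and $\DU$ as required. This enforces the prime dependencies with one member, which we drop. By their witnesses, the others have all their members in the new $\DU$.
\end{proof}

\subsection{ASPIC$^+$}

We recall what we need from \cite{modgil}, in the version used in \cite{yuste}.

\begin{definition}[\cite{modgil}]
An \textbf{argumentation theory} consists of a language $\mathsf{L}$, a contrariness function $\overline{\,\cdot\,}:\mathsf{L}\to\wp(\mathsf{L})$, disjoint sets $\mathsf{R}_s$ and $\mathsf{R}_d$ of strict ($\twoheadrightarrow$) and defeasible ($\Rightarrow$) rules, a partial naming function $\mathfrak{n}:\mathsf{R}_d\to\mathsf{L}$, and disjoint sets $\mathsf{K}_n$ and $\mathsf{K}_p$ of axioms and ordinary premises. A rule has a finite, possibly empty, set of formulas as its body and a formula as its head. If $\varphi\in\overline{\psi}$, then $\varphi$ is a \emph{contradictory} of $\psi$ when $\psi\in\overline{\varphi}$, and a \emph{contrary} of $\psi$ otherwise. Every formula has one or more contradictories.
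\end{definition}

An \textbf{argument} is an axiom or an ordinary premise, which is its own conclusion, or it results from applying a rule (its \emph{top rule}) to one argument for each formula in the body. In the second case its conclusion is the head of the rule. We write $\Conc(X)$ for the conclusion of $X$. The \emph{subarguments} of $X$ are the arguments used to build it, including $X$. All our theories have finitely many rules, premises and arguments.

\begin{definition}[\cite{modgil}]
Let $Y'$ be a subargument of $Y$ that is an ordinary premise or has a defeasible top rule. An argument $X$ makes a \textbf{preference-dependent attack} on $Y$ at $Y'$ iff $\Conc(X)$ is a contradictory of $\Conc(Y')$. It makes a \textbf{preference-independent attack} iff $\Conc(X)$ is a contrary of $\Conc(Y')$, or $\Conc(X)\in\overline{\mathfrak{n}(r)}$ for the top rule $r$ of $Y'$. Given a relation $\leq$ among arguments with strict part $<$, we say that $X$ \textbf{defeats} $Y$ iff it makes a preference-independent attack on $Y$, or a preference-dependent one at some $Y'$ with $X\not<Y'$.
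\end{definition}

A \textbf{pref-ISAF} (see \cite{yuste}) is a theory with disjoint relations $\leq^F$ and $\leq^?$ among its arguments. Its completions are the defeat relations given by all $\leq$ with ${\leq^F}\subseteq{\leq}\subseteq{\leq^F}\cup{\leq^?}$.

%==================
\section{ASPIC$^+$ with uncertain priorities}
%==================

\subsection{Definitions and examples}

We move the split into a fixed and an uncertain part from arguments down to their components.

\begin{definition}
A \textbf{priority-incomplete structured argumentation framework} (prio-ISAF) is a theory together with disjoint relations $\pr^F$ and $\pr^?$ on $\mathsf{R}_d\cup\mathsf{K}_p$. A \textbf{priority-completion} is a total preorder $\pr$ with ${\pr^F}\subseteq{\pr}\subseteq{\pr^F}\cup{\pr^?}$, and we require that there is at least one. A \textbf{valuation} is a map $v:\mathsf{R}_d\cup\mathsf{K}_p\to\mathbb{R}$ such that $\{\ang{r,r'}\mid v(r)\leq v(r')\}$ is a priority-completion. We write $v(U)=\min_{r\in U}v(r)$, with $v(\varnothing)=\infty$.
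\end{definition}

\begin{definition}
For an argument $X$, let $S_w(X)$ be the set of its ordinary premises and defeasible rules. Let $S_\ell(X)$ be $\varnothing$ if $X$ is an axiom, $\{\varphi\}$ if $X$ is an ordinary premise $\varphi$, and $\{r\}$ if $X$ has a defeasible top rule $r$. If the top rule is strict, $S_\ell(X)$ is the union of the sets $S_\ell$ of the immediate subarguments.

Let $\lambda\in\{\ell,w\}$, for \textbf{last link} and \textbf{weakest link}. A valuation $v$ orders arguments by $X\leq Y$ iff $v(S_\lambda(X))\leq v(S_\lambda(Y))$, and so gives a defeat relation $D_v$. The set of \textbf{completions} of a prio-ISAF $\IS$ is $\com_\lambda(\IS)=\{D_v\mid v\text{ is a valuation}\}$.
\end{definition}

When $\mathsf{K}_p=\varnothing$, as in all our constructions, these are the elitist orderings of \cite{modgil} for a total preorder on rules. If there are ordinary premises, we rank them on the same scale as the rules, whereas \cite{modgil} uses two scales.

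\begin{example}\label{ex:nand}
Take defeasible rules $\Rightarrow s_i$ and $\Rightarrow t_i$ for $i=1,2$, and refer to them by their heads. Add the strict rules $s_i\twoheadrightarrow c_i$ and $t_1,t_2\twoheadrightarrow c$. Let $c_i$ and $t_i$ be contradictories, with no other conflicts among these formulas. Suppose we only know that $s_1$ is strictly below $t_2$ and that $s_2$ is strictly below $t_1$. That is, $\pr^F$ consists of these two pairs and the identity, and $\pr^?$ contains all other pairs except their two converses.

Let $X_i$ be the argument for $c_i$ and $Y$ the argument for $c$. Under either ordering, $e_i=\ang{X_i,Y}$ is a defeat iff $v(t_i)\leq v(s_i)$. Each $e_i$ can occur alone, and both can fail. They cannot occur together, since that would give $v(t_1)\leq v(s_1)<v(t_2)\leq v(s_2)<v(t_1)$. So transitivity produces the dependency $\mathsf{NAND}(\{e_1,e_2\})$.
\end{example}

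\begin{fact}\label{fact:min}
Valuations are closed under finite pointwise minima and under composition with strictly increasing maps $\mathbb{R}\to\mathbb{R}$.
\end{fact}

\begin{proof}
A map $v$ is a valuation iff $v(r)\leq v(r')$ for all $\ang{r,r'}\in{\pr^F}$, and $v(r)>v(r')$ for all $\ang{r,r'}\notin{\pr^F}\cup{\pr^?}$. Both operations preserve these inequalities.
\end{proof}

\subsection{Comparing sets of completions}

For formalisms $\mathsf{X}$ and $\mathsf{Y}$, we write $\mathsf{X}\preccurlyeq\mathsf{Y}$, as in \cite{yuste}, iff every set of completions generated in $\mathsf{X}$ is generated in $\mathsf{Y}$ up to a renaming of arguments. Our upper bound holds in this sense. For lower bounds the notion leaves no room for subarguments, and it fails for pref-ISAFs already on a def-IAF with one argument \cite[Proposition~6]{yuste}. We therefore admit extra arguments, provided that they are harmless.

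\begin{definition}
A family $T$ on $\A$ is a \textbf{restriction} of a family $T'$ on $\A'$ iff, after a renaming, $\A\subseteq\A'$ and $T=\{D\cap(\A\times\A)\mid D\in T'\}$. It is \textbf{$\lambda$-instantiable} iff it is a restriction of some $\com_\lambda(\IS)$ in which no argument outside $\A$ defeats any argument in any completion. A dep-IAF is $\lambda$-instantiable iff its completions form such a family.
\end{definition}

The status of an argument that defeats nothing affects no other argument. Hence, in an instantiation, the complete, grounded, preferred and stable extensions of each $D\in T$ are the intersections with $\A$ of the corresponding extensions of any completion that restricts to $D$.

\subsection{An exact expressivity threshold}

We now define the abstract counterpart of prio-ISAFs. The definition does not mention rules or priorities.

\begin{definition}[Stratification]\label{def:strat}
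Let $\ang{\A,\DF,\DU,\Delta}$ be a dep-IAF and let $\DF\subseteq D\subseteq\DF\cup\DU$.
\begin{itemize}
\item An \textbf{$\ell$-ranking} for $D$ is a map $\rho:\A\cup\DU\to\mathbb{R}$ such that $\rho(e)\leq\rho(a)$ for every $e=\ang{a,b}\in\DU$, with equality if $e\notin D$. It is a \textbf{$w$-ranking} iff, in addition, $\rho(b)\leq\rho(e)$ for every $e=\ang{a,b}\in\DU\cap D$.
\item Suppose that the antecedent of $\delta=P\to Q$ is linearly ordered. Given $\rho$ defined at least on $\DU$, let $M$ be the set of members of $\delta$ of least rank. The pair $\ang{D,\rho}$ \textbf{secures} $\delta$ iff $M\cap Q\cap D\neq\varnothing$, or $M\cap P$ is non-empty and its first element is not in $D$.
\item The dep-IAF is \textbf{$\lambda$-stratified} iff it has a completion, and the antecedent of each dependency can be linearly ordered so that every completion $D$ has a $\lambda$-ranking $\rho$ for which $\ang{D,\rho}$ secures all of $\Delta$.
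\end{itemize}
\end{definition}

Think of a ranking as an order in which the uncertain defeats are settled. A dependency must be satisfied as soon as any of its members is settled. Thus each level is an autarky \cite{monien} of the dependencies untouched by lower levels, and a level with one defeat is a pure literal. The orders on antecedents regulate ties. The ranking may depend on the completion, but these orders may not.

\begin{theorem}\label{thm:main}
For a family $T$ and $\lambda\in\{\ell,w\}$, the following are equivalent.
\begin{enumerate}
\item $T$ is a restriction of $\com_\lambda(\IS)$ for some prio-ISAF $\IS$.
\item Every reduced dep-IAF whose set of completions is $T$ is $\lambda$-stratified.
\item $T$ is the set of completions of some $\lambda$-stratified dep-IAF.
\item $T$ is $\lambda$-instantiable.
\end{enumerate}
\end{theorem}

Fact~\ref{fact:reduced} gives (2)$\Rightarrow$(3), and (4)$\Rightarrow$(1) is trivial. The other two implications are Propositions~\ref{prop:nec} and~\ref{prop:suf}. Both use the following operation.

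\begin{definition}
Fix $\DF$ and $\DU$. Consider a finite, non-empty list of pairs $\ang{D_i,\rho_i}$, with $\DF\subseteq D_i\subseteq\DF\cup\DU$ and $\rho_i$ real-valued on $\DU$. Their \textbf{merge} is the pair $\ang{D,\rho}$, where $\rho(e)=\min_i\rho_i(e)$ and
\[D=\DF\cup\{e\in\DU\mid e\in D_i\text{ for some $i$ with }\rho_i(e)=\rho(e)\}.\]
\end{definition}

\begin{lemma}\label{lem:merge}
If every $\ang{D_i,\rho_i}$ secures $\delta=P\to Q$ for the same order on $P$, then so does their merge.
\end{lemma}

\begin{proof}
Let $m$ be the least value of $\rho$ on $P\cup Q$. Let $M$ and $M_i$ be the sets of members on which $\rho$ and $\rho_i$, respectively, take the value $m$. Then $M=\bigcup_iM_i$ and $M\cap D=\bigcup_i(M_i\cap D_i)$. Each non-empty $M_i$ is the set of $\rho_i$-least members of $\delta$.

If some $M_i$ meets $Q\cap D_i$, we are done. Otherwise, each non-empty $M_i$ meets $P$, and the first element of $M_i\cap P$ is not in $D_i$. The first element $e$ of $M\cap P$ is also first in every $M_i\cap P$ that contains it. Hence $e\notin D$.
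\end{proof}

\begin{proposition}\label{prop:nec}
If $T$ is a restriction of $\com_\lambda(\IS)$, then every reduced dep-IAF $\ang{\A,\DF,\DU,\Delta}$ whose set of completions is $T$ is $\lambda$-stratified.
\end{proposition}

\begin{proof}
Regard $\A$ as a set of arguments of $\IS$, restrict each $D_v$ to $\A$, and write $S$ for $S_\lambda$.

\smallskip\noindent(\textbf{Step 1}: rankings.) Let $e=\ang{a,b}\in\DU$. As $e$ is present in some completions and absent in others, $a$ attacks $b$, all these attacks are preference-dependent, and $S(a)\neq\varnothing$. Let $U_e$ be the union of the sets $S(Y')$, where $Y'$ ranges over the subarguments at which $a$ attacks $b$. Then $U_e\neq\varnothing$, and
\[e\in D_v\quad\text{iff}\quad v(U_e)\leq v(S(a)).\]
Put $\rho_v(e)=v(U_e\cup S(a))$, so that $e\in D_v$ iff $v(U_e)=\rho_v(e)$. For $c\in\A$, put $\rho_v(c)=v(S(c))$ if $S(c)\neq\varnothing$, and $\rho_v(c)=0$ otherwise. Then $\rho_v$ is an $\ell$-ranking for $D_v$. If $\lambda=w$, then $U_e\subseteq S(b)$, so it is a $w$-ranking.

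Let $u$ be the pointwise minimum of valuations $v_1,\dots,v_k$. By Fact~\ref{fact:min}, $D_u\in T$. Clearly $\rho_u(e)=\min_i\rho_{v_i}(e)$. Moreover, $e\in D_u$ iff $v_i(U_e)=\rho_u(e)$ for some $i$. Since $\rho_u(e)\leq\rho_{v_i}(e)\leq v_i(U_e)$, this equality holds iff $\rho_{v_i}(e)=\rho_u(e)$ and $e\in D_{v_i}$. So $\ang{D_u,\rho_u}$ is the merge of the pairs $\ang{D_{v_i},\rho_{v_i}}$.

Fix a finite set $V$ of valuations with $T=\{D_v\mid v\in V\}$, and let $\delta=P\to Q$ be in $\Delta$. It suffices to order $P$ so that $\ang{D_v,\rho_v}$ secures $\delta$ for all $v\in V$. For any valuation $v$, let $M_v$ be the set of $\rho_v$-least members of $\delta$.

\smallskip\noindent(\textbf{Step 2}: for every valuation $v$, some element of $M_v$ verifies $\delta$ in $D_v$.) Suppose not, and pick $z\in M_v$. As $\delta$ is prime, there is a valuation $v'$ such that $z$ is the only verifier in $D_{v'}$. Let $m<m'$ be the two least values of $\rho_v$ on $P\cup Q$, with $m'=\infty$ if there is only one. Compose $v'$ with a strictly increasing map so that all its values lie strictly between $m$ and $m'$. This does not change $D_{v'}$. For $u=\min(v,v')$, Step~1 shows that $D_u$ agrees with $D_v$ on $M_v$, and with $D_{v'}$ on the other members of $\delta$. So no member verifies $\delta$ in $D_u$, contradicting $D_u\in T$.

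\smallskip\noindent(\textbf{Step 3}: the order.) Call $v\in V$ \emph{critical} iff $M_v\cap Q\cap D_v=\varnothing$. The other valuations secure $\delta$ under any order. We claim that, for every non-empty set $W$ of critical valuations, some $e\in P\cap\bigcup_{v\in W}M_v$ lies in none of the sets $M_v\cap D_v$ with $v\in W$.

To see this, add a constant to each $v\in W$ so that $\rho_v$ is $0$ on $M_v$, and let $u$ be the minimum of the results. By Step~1,
\[M_u=\bigcup_{v\in W}M_v\qquad\text{and}\qquad M_u\cap D_u=\bigcup_{v\in W}(M_v\cap D_v).\]
The second set is disjoint from $Q$. So Step~2, applied to $u$, gives some $e\in(M_u\cap P)\setminus D_u$, as claimed.

Let $W_1$ be the set of all critical valuations. As long as $W_j\neq\varnothing$, take $e_j$ from the claim for $W_j$, and put $W_{j+1}=\{v\in W_j\mid e_j\notin M_v\}$. These sets strictly decrease, and the $e_j$ are distinct. Order $P$ as $e_1,e_2,\dots$, followed by its other elements. For a critical $v$, let $j$ be the last index with $v\in W_j$. Then $e_j$ is the first element of $M_v\cap P$, and $e_j\notin D_v$. Hence $\ang{D_v,\rho_v}$ secures $\delta$.
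\end{proof}

\begin{proposition}\label{prop:suf}
The set $T$ of completions of a $\lambda$-stratified dep-IAF $\ang{\A,\DF,\DU,\Delta}$ is $\lambda$-instantiable, by a theory with no premises and $O(|T|\cdot|\A|^2)$ rules.
\end{proposition}

\begin{proof}
Fix orders on the antecedents and rankings $\rho_D$, for $D\in T$, as in Definition~\ref{def:strat}. We give each completion its own block of rules. The priorities inside a block are known, and those across blocks are unknown.

\smallskip\noindent(\textbf{The theory}.) The atoms are $c_a$ for $a\in\A$, and $s_{D,z}$ for $D\in T$ and $z\in\A\cup(D\cap\DU)$. The language consists of the atoms and their negations. The conflicts are exactly these:
\begin{itemize}
\item each atom and its negation are contradictories;
\item $c_a$ and $s_{D,e}$ are contradictories whenever the defeat $e$ has source $a$;
\item $c_a$ is a contrary of $s_{D,b}$ whenever $\ang{a,b}\in\DF$.
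\end{itemize}
There are no premises and no rule names. For $D\in T$, $e\in D\cap\DU$ and $b\in\A$, the rules are
\begin{align*}
r_{D,e}:\quad&\Rightarrow s_{D,e},\\
r_{D,b}:\quad&\{s_{D,f}\mid f\in D\cap\DU\text{ has target }b\}\Rightarrow s_{D,b},\\
&\{s_{E,b}\mid E\in T\}\twoheadrightarrow c_b.
\end{align*}
Let $\pr^F$ consist of the pairs $\ang{r_{D,z},r_{D,z'}}$ with $\rho_D(z)\leq\rho_D(z')$. Let $\pr^?$ consist of the pairs $\ang{r_{D,z},r_{E,z'}}$ with $D\neq E$. The valuations are thus the maps that order the block of each $D$ exactly as $\rho_D$ does.

Each atom is the conclusion of exactly one argument, and there are no other arguments. Identify $a\in\A$ with the argument for $c_a$. Its top rule is strict, so it cannot be attacked at its conclusion. Hence the arguments outside $\A$ attack nothing. If $\ang{a,b}\in\DF$, then $a$ makes a preference-independent attack on $b$. If $e=\ang{a,b}\in\DU$, then $a$ attacks $b$ exactly at the arguments $\Rightarrow s_{D,e}$ with $e\in D$, and these attacks are preference-dependent. There are no other attacks within $\A$.

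\smallskip\noindent(\textbf{Its completions}.) Let $v$ be a valuation, and put $\theta_a=\min_{D\in T}v(r_{D,a})$. We have $v(S_\lambda(a))=\theta_a$. This is immediate for $\lambda=\ell$. For $\lambda=w$, the further rules of $a$ are the $r_{D,f}$ where $f$ has target $a$, and $v(r_{D,f})\geq v(r_{D,a})$ because $\rho_D$ is a $w$-ranking.

For $e=\ang{a,b}\in\DU$, put $\sigma_D(e)=v(r_{D,e})$ if $e\in D$, and $\sigma_D(e)=v(r_{D,a})$ otherwise. In the second case $\rho_D(e)=\rho_D(a)$, so $\sigma_D$ orders $\DU$ as $\rho_D$ does. Let $\tau_e$ be the least $v(r_{D,e})$ with $e\in D$, or $\infty$ if there is no such $D$. Since $v(r_{D,e})\leq v(r_{D,a})$, we get
\[\min_{D\in T}\sigma_D(e)=\min(\tau_e,\theta_a).\]
Now $a$ defeats $b$ iff $\tau_e\leq\theta_a$, that is, iff the minimum on the left is attained by some $D$ that contains $e$. Therefore
\begin{equation}\tag{$*$}
D_v\cap(\A\times\A)\text{ is the defeat relation of the merge of the pairs }\ang{D,\sigma_D},\ D\in T.
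\end{equation}
Each of these pairs secures $\Delta$. By Lemma~\ref{lem:merge} the merge secures, and so satisfies, every dependency. Hence $D_v\cap(\A\times\A)\in T$. Conversely, given $D\in T$, take a valuation that puts the whole block of $D$ strictly below all other rules. By~($*$), it yields $D$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In particular, we obtain for priorities the kind of threshold that \cite{yuste} seeks for preferences, and it is optimal.

\begin{corollary}
Under the ordering $\lambda$, prio-ISAFs $\preccurlyeq$ $\lambda$-stratified dep-IAFs. The sets of completions of $\lambda$-stratified dep-IAFs form the least class of families that contains every $\com_\lambda(\IS)$ and is closed under restrictions.
\end{corollary}

\begin{remark}
The strict rules in Proposition~\ref{prop:suf} are not closed under transposition, a condition used in \cite{modgil} to obtain the rationality postulates. Item~1 of Theorem~\ref{thm:main} describes the same families if this closure is required. Indeed, every contradictory pair has one formula in $B=\{s_{D,z},\neg c_a\}$ and one in $H=\{\neg s_{D,z},c_a\}$, where all indices vary. Strict rules have their bodies in $B$ and their heads in $H$, and transposition preserves this. So closing the theory adds finitely many arguments and leaves the defeats within $\A$ unchanged. The added arguments may defeat others, so we make no such claim for item~4.
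\end{remark}

\subsection{Some positive and negative results}\label{sec:map}

Theorem~\ref{thm:main} turns comparisons of expressivity into short combinatorial arguments. We first compare uncertain priorities with the formalisms of \cite{yuste}.

\begin{proposition}\label{prop:union}
Every family closed under unions is $w$-instantiable. This includes the sets of completions of all def-IAFs, dis-imp-IAFs and pref-ISAFs. Some $w$-instantiable family is not a restriction of any of these.
\end{proposition}

\begin{proof}
As is well known, a prime dependency of a union-closed family has at most one member in its antecedent: the union of the witnesses of two such members would violate it. A constant ranking secures every satisfied dependency of this form, and it is a $w$-ranking. So Theorem~\ref{thm:main} applies.

Conversely, dependencies of this form are preserved by unions, which covers def-IAFs and dis-imp-IAFs. For a pref-ISAF, take two admitted relations $\leq_1$ and $\leq_2$, and define $\leq_3$ on each set $\{X,Y\}$ as follows. If one of the two has no strict preference between $X$ and $Y$, copy that one. If they have the same strict preference, copy it. If they have opposite ones, neither direction is fixed, and we omit both. Then $\leq_3$ is admitted and ${<_3}={<_1}\cap{<_2}$. So its defeat relation is the union of the other two.

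Finally, restrictions preserve closure under unions, and the family on $\{X_1,X_2,Y\}$ in Example~\ref{ex:nand} lacks it.
\end{proof}

Next, we compare the two orderings.

\begin{proposition}\label{prop:links}
Every $w$-instantiable family is $\ell$-instantiable, and the converse fails.
\end{proposition}

\begin{proof}
Every $w$-ranking is an $\ell$-ranking, which gives the first claim. For the second, let $\A=\{a,b,c\}$, $e=\ang{a,c}$ and $f=\ang{b,c}$. Take $\DF=\varnothing$, $\DU=\{e,f,\ang{a,b},\ang{b,a}\}$ and $\Delta=\{\mathsf{NAND}(\{e,f\})\}$. This dep-IAF is reduced. Given a completion, choose one of $e,f$ that is absent. Give rank $0$ to its source and to the defeats with that source, and rank $1$ to everything else. This is an $\ell$-ranking that secures $\Delta$.

Now assume, by symmetry, that $e$ precedes $f$ in the antecedent, and let $D=\{e,\ang{b,a}\}$. Any $w$-ranking for $D$ has $\rho(e)\leq\rho(a)\leq\rho(\ang{b,a})\leq\rho(b)=\rho(f)$. So $e$ has least rank, comes first and is present. The dependency is not secured.
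\end{proof}

The thresholds considered in \cite{yuste} restrict the form of each dependency. The next result shows that no such restriction captures instantiability.

\begin{proposition}\label{prop:shape}
\begin{enumerate}
\item A dep-IAF whose only dependency is $P\to Q$ is $\ell$-instantiable iff the members of $P$ have distinct sources.
\item If $|Z|\geq2$ and both $\mathsf{OR}(Z)$ and $\mathsf{NAND}(Z)$ are prime for $T$, then $T$ is not $\ell$-instantiable.
\end{enumerate}
\end{proposition}

\begin{proof}
(\textbf{1.}) Suppose that the sources are distinct. Given a completion, choose a verifier, with source $a$. Give rank $0$ to $a$ and to the defeats with source $a$, and rank $1$ to the rest. At most one member of $P$ has rank $0$, so the dependency is secured. Conversely, suppose that distinct $e,f\in P$ have the same source $a$. Then the dep-IAF is reduced. Say that $e$ precedes $f$, and take a witness $D$ for $f$. To secure the dependency, $f$ must be the first member of $P$ of least rank. But $\rho(e)\leq\rho(a)=\rho(f)$.

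(\textbf{2.}) Take a reduced dep-IAF for $T$ that contains both dependencies. Let $e$ be first in the order chosen for $\mathsf{NAND}(Z)$. A witness for $e$ in $\mathsf{OR}(Z)$ is some $D\in T$ with $D\cap Z=\{e\}$. Securing $\mathsf{OR}(Z)$ forces $e$ to have least rank in $Z$, and then $\mathsf{NAND}(Z)$ is not secured.
\end{proof}

For instance, no prio-ISAF has two defeats, each of them possible, such that every completion contains exactly one of them. All such limitations come from the possibility of ties.

\begin{proposition}\label{prop:ties}
Suppose that a priority-completion may tie $r$ and $r'$ only when $r\pr^Fr'$ and $r'\pr^Fr$. Under this modified definition, every family is both $\ell$-instantiable and $w$-instantiable.
\end{proposition}

\begin{proof}
Given $T$, run the construction of Proposition~\ref{prop:suf} with $\DF=\varnothing$, $\DU=\A\times\A$ and constant rankings. Property~($*$) holds, since its proof does not involve $\Delta$. The priority-completions are now the strict linear orders of the blocks. By~($*$), each of them yields the $D\in T$ whose block is lowest.
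\end{proof}

\subsection{The complexity of instantiation}

Once the antecedents are ordered, completions and rankings can be found greedily. Each level is computed by the usual propagation method for max-closed constraints \cite{jeavons}.

\begin{lemma}\label{lem:greedy}
Given a dep-IAF with ordered antecedents and disjoint sets $I,O\subseteq\DU$, one can decide in polynomial time whether there are a completion $D$, with $I\subseteq D$ and $O\cap D=\varnothing$, and a $\lambda$-ranking $\rho$ for $D$ such that $\ang{D,\rho}$ secures $\Delta$.
\end{lemma}

\begin{proof}
We build $\rho$ from the bottom. Let $Z$ be the set of elements not yet ranked, initially $\A\cup\DU$. Use labels ${\star}<0<1$, meaning `later', `now, absent' and `now, present'. Arguments and members of $I$ may not be labelled $0$, and members of $O$ may not be labelled $1$. A \emph{layer} is a labelling $L$ of $Z$ such that:
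\begin{itemize}
\item[(a)] if all members of a dependency $P\to Q$ are in $Z$ and not all are labelled $\star$, then some member of $Q$ is labelled $1$, or $P$ has a member not labelled $\star$ and the first such member is labelled $0$;
\item[(b)] for every uncertain defeat $e=\ang{a,b}\in Z$: $L(e)=\star$ implies $L(a)=\star$; $L(e)=0$ implies $L(a)=1$; and, if $\lambda=w$ and $b\in Z$, then $L(e)=1$ implies $L(b)=1$.
\end{itemize}
Repeatedly choose a layer that is not constantly $\star$, give the next rank to the elements not labelled $\star$, and remove them from $Z$. By (b), the source of a defeat in $Z$ is always in $Z$. If $Z$ becomes empty, the labels and ranks define the required $D$ and $\rho$. Conversely, suppose that such $D$ and $\rho$ exist. Then, whatever was chosen before, the $\rho$-least elements of $Z$, labelled according to $D$, give a layer that is not constantly $\star$. So the procedure cannot get stuck.

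To find a layer, start with the greatest permitted labels. While a condition fails, lower one element to its next permitted label, as follows. For (a), lower the first member of $P$ not labelled $\star$ if there is one, and otherwise a member of $Q$ labelled $0$. For the three parts of (b), lower $a$, $e$ and $e$, respectively. In each case, every layer that is pointwise below the current labelling has a strictly smaller label at that element. So we reach the greatest layer after at most $2|Z|$ steps.
\end{proof}

This gives stratification a computational benefit. For arbitrary dep-IAFs, the first question below includes propositional satisfiability.

\begin{corollary}
Given a $\lambda$-stratified dep-IAF together with orders that witness this, one can decide in polynomial time whether some completion contains given defeats and omits given others. The same holds for whether a given set of arguments is admissible, or stable, in all completions.
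\end{corollary}

\begin{proof}
Every completion has a securing ranking, so Lemma~\ref{lem:greedy} answers the first question. A set $C$ fails to be admissible iff it contains a defeat, or some $b$ defeats a member of $C$ and is not defeated by $C$. It fails to be stable iff it contains a defeat, or some $b\notin C$ is not defeated by $C$. Each case amounts to polynomially many questions of the first kind.
\end{proof}

Finding the orders, and checking that they work for all completions, is harder.

\begin{theorem}\label{thm:complexity}
For each $\lambda\in\{\ell,w\}$, deciding whether a given dep-IAF is $\lambda$-instantiable is $\Sigma_2^p$-complete. Hardness holds even if all antecedents have at most two members.
\end{theorem}

\begin{proof}
(\textbf{Membership}.) Guess a completion of the input, and a dep-IAF on the same arguments with ordered antecedents and at most as many dependencies. Check, for all $D\subseteq\A\times\A$, that $D$ is a completion of one framework iff it is a completion of the other, and that in this case $D$ has a $\lambda$-ranking that secures the guessed dependencies. For each $D$ this takes polynomial time by Lemma~\ref{lem:greedy}. The test is correct by Fact~\ref{fact:reduced} and Theorem~\ref{thm:main}.

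\smallskip\noindent(\textbf{The reduction}.) It is $\Sigma_2^p$-hard to decide the truth of
\[\Phi=\exists X_0\dots X_n\,\forall Y_1\dots Y_k\;(t_1\vee\dots\vee t_m),\]
where $m\geq1$ and each term $t_j$ is a conjunction of literals \cite{stockmeyer}. By taking $X_0$ fresh, we may assume that every term contains $\neg X_0$.

Our dep-IAF has no fixed defeats. Its uncertain defeats are $a_i,b_i,p_i,q_i$ for $0\leq i\leq n$, $g_j$ for $1\leq j\leq m$, two defeats $x$ and $y$, and a \emph{helper} $h_L$ for each literal $L$ over the variables of $\Phi$. They have distinct sources and a common target, which is not a source. Any map $\DU\to\mathbb{R}$ then extends to a $w$-ranking for any completion: give each source the rank of its defeat, and put the target lowest. So we only need to rank defeats, and $\lambda$ plays no role.

Call $a_i$ and $b_i$ \emph{keys}, and \emph{partners} of each other. The key of a literal is given by $\kappa(X_i)=a_i$, $\kappa(\neg X_i)=b_i$, and $\kappa(L)=a_0$ if $L$ is a literal of a universal variable. The dependencies are, for all $i$ and $j$:
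\[
\begin{array}{lll}
(1)\ \{a_i,b_i\}\to\{p_i\}, & (2)\ \{q_i\}\to\{a_i,b_i\}, & (3)\ \{q_i\}\to\{p_i\},\\[2pt]
(4)\ \mathsf{OR}(\{q_i,x,y\}), & (5)\ \{x\}\to\{g_1,\dots,g_m\}, & (6)\ \mathsf{OR}(\{y,g_j\}),
\end{array}
\]
\begin{itemize}
\item[(7)] $\{g_j\}\to\{\kappa(L),h_L\}$, for each literal $L$ of $t_j$;
\item[(8)] $\mathsf{OR}(\{h_L,h_{L'}\})$, whenever $L$ and $L'$ are complementary or their keys are partners.
\end{itemize}
Only the antecedents in (1) have two members. Their orders correspond to the assignments $\alpha$ to $X_0,\dots,X_n$, by the following convention: \emph{the key of the $\alpha$-false literal of $X_i$ comes first}.

\smallskip\noindent(\textbf{If $\Phi$ is true, the dep-IAF is stratified}.) Use the orders of an assignment $\alpha$ that witnesses $\Phi$, and let $D$ be a completion. We list the defeats in order of increasing rank. A dependency is \emph{open} while none of its members is listed, and \emph{closed} afterwards. Except for the ties in Stage~2, we list one defeat at a time, and only if it verifies every open dependency that contains it. This secures all the dependencies that it closes.

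Call a key \emph{live} iff it occurs in a dependency (7) whose helper is absent. By (8), two partners are never both live.

\emph{Stage 1.} List all present helpers, all present $p_i$, and $y$ if it is present. These occur only in consequents. This closes all dependencies (8), and all dependencies (7) whose key is not live. Then, for each $i$ with $p_i$ present, list the present keys among $a_i,b_i$, followed by $q_i$ if it is present. By (3), every present $q_i$ is now listed. By (1), every present key that is still unlisted has an absent partner.

\emph{Stage 2.} The aim is to close all dependencies (4). They are closed already if $y$ is present. They are also closed if $x$ and $y$ are both absent, since then all $q_i$ are present. So suppose that $x$ is present and $y$ is absent. By (6), all $g_j$ are present. Let $\beta$ make a universal variable $Y$ true iff $h_Y$ is present. By (8), every $\beta$-true literal has a present helper. Choose a term $t_j$ that is true under $\alpha$ and $\beta$.

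Consider in turn each dependency (7) for $t_j$ that is still open, with literal $L$. Its helper is absent, so $L$ is an $\alpha$-true literal of some $X_i$, and $\kappa(L)$ is present, live and unlisted. Its partner is absent, unlisted and not live. List $a_i$ and $b_i$ \emph{with the same rank}. This secures (1), since the absent partner comes first. It secures (2) and the open dependencies (7) that it meets, since these have $\kappa(L)$ in their consequents. Once all dependencies (7) for $t_j$ are closed, list $g_j$, which closes (5). Then list $x$, which closes (4).

\emph{Stage 3.} List the following defeats in the order given, skipping those already listed.
\begin{itemize}
\item The absent $q_i$. This is allowed because (4) is closed. Now (2) and (3) are closed.
\item Each present, live and unlisted key, preceded by its partner. The partner is absent, and its only open dependency is (1).
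\item The present $g_j$. All their dependencies (7) are closed, by a present helper or by a present live key.
\item The defeat $x$. If it is absent, it verifies (5). Otherwise some present $g_j$ has closed (5).
\item The absent $g_j$. If there are any, then $y$ is present, so both (5) and (6) are closed.
\end{itemize}
Only dependencies (1) can still be open, and they have disjoint sets of members. List a verifier of each, and then all remaining defeats. Every dependency is secured. Since $\DU$ itself is a completion, the dep-IAF is $\lambda$-stratified, and hence $\lambda$-instantiable.

\smallskip\noindent(\textbf{The dependencies (1), (2), (4), (5) and (7) are prime}.) We give the witnesses, writing the status of $a_i,b_i,p_i,q_i$ as four bits. Start from the completion in which exactly $y$ and the helpers are present, and change it as follows.
\begin{itemize}
\item For (1), set the $i$th quadruple to $0100$, $1000$ or $1110$.
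\item For (2), set it to $0000$, $1011$ or $0111$.
\item For (4), add all $g_j$. Then change nothing else, or replace $y$ by $x$, or remove $y$ and set all quadruples to $1111$.
\item For (5), change nothing, or add $x$ and one $g_j$.
\item For (7), add $g_j$, or remove $h_L$, or remove $h_L$ and add $g_j$ and $\kappa(L)$.
\end{itemize}

\noindent(\textbf{If the dep-IAF is instantiable, $\Phi$ is true}.) Some reduced dep-IAF with the same completions contains the prime dependencies just listed. By Theorem~\ref{thm:main} it is stratified. Let $\alpha$ correspond to its orders on (1). Suppose that some assignment $\beta$ to the universal variables, together with $\alpha$, falsifies all terms.

Let $k_i$ be the key of the $\alpha$-false literal of $X_i$, and let $k_i'$ be its partner. Let $D$ consist of $x$, all $g_j$, all $k_i$, and the helpers of all literals true under $\alpha$ and $\beta$. If $\alpha$ makes $X_0$ true, add the helpers of all universal literals as well. Then $\kappa(L)$ is present whenever $h_L$ is absent, and $D$ contains exactly one key from each pair of partners. It follows that $D$ satisfies (1)--(8). Each term $t_j$ has a literal $L_j$ with an absent helper: take $\neg X_0$ if $\alpha$ makes $X_0$ true, and any false literal otherwise.

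Let $\Gamma$ consist of all dependencies (1), (2), (4) and (5), together with the dependency (7) for $t_j$ and $L_j$, for each $j$. Take a securing ranking for $D$. Among all defeats that occur in $\Gamma$, let $M$ be the set of those of least rank. Every dependency in $\Gamma$ that meets $M$ has a verifier in $M$. The verifiers in $D$ are these:
\[
\begin{array}{c|c|c|c|c}
(1)&(2)&(4)&(5)&(7)\\\hline
k_i'&k_i,\ q_i&x&g_1,\dots,g_m&\kappa(L_j)\in\{k_0,\dots,k_n\}
\end{array}
\]
So $M$ contains one of the defeats in this table. If it contains $k_i'$, then by (2) it contains $k_i$ or $q_i$. If it contains $q_i$, then by (4) it contains $x$. If it contains $x$, then by (5) it contains some $g_j$. If it contains $g_j$, then by (7) it contains some $k_i$. In all cases, some $k_i$ is in $M$. But $k_i$ is present and comes first in (1), while $p_i$ is absent. So (1) is not secured, which is a contradiction.
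\end{proof}

%==================
\section{Conclusion}
%==================

\paragraph{Recap.} For finite theories, total priorities and elitist orderings, stratified dep-IAFs are the abstract counterpart of uncertain priorities. The classes of families that we have compared form the following chain, whose first member contains the sets of completions of def-IAFs, dis-imp-IAFs and pref-ISAFs:
\[
\text{union-closed}\ \subsetneq\
\begin{array}{c}w\text{-instantiable}\\ =\ w\text{-stratified}\end{array}\ \subsetneq\
\begin{array}{c}\ell\text{-instantiable}\\ =\ \ell\text{-stratified}\end{array}\ \subsetneq\
\text{all families}.
\]
For a given dep-IAF, membership in either middle class is $\Sigma_2^p$-complete. Without uncertain ties, both orderings instantiate all families.

\paragraph{Future work.} Our characterisation does not cover partial preorders, separate scales for rules and premises, or democratic orderings. The democratic case needs a different answer. Extend Example~\ref{ex:nand} with the rule $s_1,s_2\twoheadrightarrow c_3$, where $c_3$ is a contradictory of both $t_1$ and $t_2$, and let $e_3$ be the defeat of $Y$ by the new argument. Democratic last link compares maxima, so $e_3$ is present iff $e_1$ or $e_2$ is. The resulting family $\{\varnothing,\{e_1,e_3\},\{e_2,e_3\}\}$ is not $\ell$-instantiable. Indeed, if $e_1$ comes first in $\mathsf{NAND}(\{e_1,e_2\})$, then no ranking for $\{e_1,e_3\}$ secures both this prime dependency and the prime dependency $\{e_3\}\to\{e_1,e_2\}$, and the other order is symmetric. A second question concerns size. Our instantiation uses one block of rules per completion, and we do not know which stratified dep-IAFs have instantiations of size polynomial in their own description.

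\end{document}
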